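# A Short Proof of the Error Bound for Locally Sparse Simultaneous Functional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

To find the parts of a growing season in which temperature matters for crop yield, Hu and Cao (2026) fit a functional quantile regression with a roughness penalty and a group LASSO penalty. Their main theorem is a finite-sample bound on the coefficient error. This article derives that bound, with its numerical constants, from one deviation inequality on one Euclidean ball. The spline bases are partitions of unity, so the length of the design vector does not grow with the number of coefficients. This removes the usual cone-membership step, the union bounds over groups, and all control of sample Gram matrices. The printed theorem is true but vacuous, because its exceptional event has probability one. We prove a sharper bound without that event, and examples show that the two conditions we make explicit cannot then be dropped. The same method corrects the accompanying rate for the roughness-penalized estimator, which is false as printed.

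## 1 Introduction

Hot weather may damage a crop in one month and be harmless in another, and its effect on a poor harvest may differ from its effect on a good one. Both features can be described by the model

$$Q_Y(u\mid Z,X)=Z^\top\alpha(u)+\int_0^T\beta(t,u)X(t)\,dt. \tag{1}$$

Here $Q_Y$ is the conditional quantile function of the response, $Z=(1,Z_1,\dots,Z_p)^\top$ holds the scalar predictors, and $X$ is a random curve. Hu and Cao (2026), henceforth HC, estimate $\beta$ by a spline over a triangulation and allow the estimate to vanish on whole triangles. Their main result, Theorem 2, bounds the error of this locally sparse estimator. Their Theorem 1 gives a rate for a preliminary estimator that has only the roughness penalty.

Cardot et al. (2005) treated the roughness penalty at a single quantile, and Hu et al. (2024) fitted many quantiles jointly. The closest predecessor of HC's main theorem is Theorem 3.1 of Kato (2011), which builds on Belloni and Chernozhukov (2011). Kato first shows that the error lies in a cone with high probability. He then reduces the problem to an empirical process over that cone and controls it with a Bernstein-type inequality for vector Rademacher sums. He also needs the Gram matrix of every group to be well conditioned. HC's statement has the same four kinds of exceptional probability as his. Their supplement was not available to us, so our comparison of methods is with Kato's argument.

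Our proof starts from the observation that the entire design vector has squared length at most $1+C_0^2|\Delta|$, where $C_0$ bounds $\|X\|$ and $|\Delta|$ is the mesh size. One event therefore controls the empirical loss in every direction. On a sphere around the target, the curvature of the risk dominates inside a cone and the penalty dominates outside it. Convexity finishes the proof. The only concentration result we quote is McDiarmid's inequality.

The general tools are not ours. Lemma 1 combines symmetrization with contraction (Ledoux and Talagrand, 1991), following the one-coordinate proof of Meir and Zhang (2003). Lemma 2 applies the standard bound for linear classes (Bartlett and Mendelson, 2002). Localization on a sphere is classical (Hjort and Pollard, 1993). Dividing directions between curvature and penalty appears in Alquier et al. (2019) and Chinot et al. (2020), and a cone like ours appears in Bellec et al. (2018). For Theorem 1 we also use the quadratic offset of Liang et al. (2015).

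Our statements differ from the printed ones in three ways.

- HC's Theorem 2 holds literally, but only because its probability bound is negative (Proposition 1). Corollary 1 proves the same error bound with the offending term removed.
- Their main text leaves the cone and several constants undefined, so we define them. We also require the density bounds to hold over the range of the error, and the cone to match the tuning inequality. Examples 1 and 2 show that the bound otherwise fails.
- Their Theorem 1 is false (Example 3). We prove a replacement, which recovers the printed rate for part of the range of tuning parameters.

Section 2 describes the estimators and the printed bound. Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The proofs follow as supplementary material. Sections S1 and S2 contain the whole proof of the main theorem.

## 2 Simultaneous Functional Quantile Regression

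Let $\mathscr U\subset(0,1)$ be a compact interval and $\Omega=[0,T]\times\mathscr U$. Let $U$ be an equally spaced grid of $n_u$ levels in $\mathscr U$, and write $\operatorname{av}_u=n_u^{-1}\sum_{u\in U}$.

Let $\Delta$ be a triangulation of $\Omega$ with $J\ge2$ triangles and longest edge $|\Delta|$. The space $S_d^r(\Delta)$ consists of the $C^r$ piecewise polynomials of degree $d\ge1$. We expand them in the Bernstein polynomials $B_k$ of the triangles, assigning each point of $\Omega$ to exactly one triangle. Then $B_k\ge0$ and $\sum_kB_k=1$. The entries of $\alpha$ are expanded in $n_b$ B-splines $b(u)$, which are also nonnegative and sum to one.

A coefficient vector is $\gamma=(\gamma_0,\gamma_{[1]},\dots,\gamma_{[J]})$. The block $\gamma_0$ gives a vector of univariate splines $a_\gamma$, and the remaining blocks, one per triangle, give a bivariate spline $s_\gamma$. Let $V$ be the linear space of those $\gamma$ for which $s_\gamma\in S_d^r(\Delta)$. The design vector is

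$$w_u=\Big(Z\otimes b(u),\ \big(\textstyle\int B_k(t,u)X(t)\,dt\big)_k\Big),$$

so that $w_u^\top\gamma=Z^\top a_\gamma(u)+\int s_\gamma(t,u)X(t)\,dt$. We write $w_{iu}$ for its value at observation $i$.

### 2.1 The Locally Sparse Estimator

Put $\rho_u(z)=z(u-1\{z<0\})$ and $R(s)=\iint(s_{tt}^2+2s_{tu}^2+s_{uu}^2)$, integrated triangle by triangle. Let $G$ be the positive semidefinite matrix that vanishes on $V^\perp$ and satisfies $\gamma^\top G\gamma=R(s_\gamma)$ on $V$. HC's estimator $\hat\gamma$ minimizes over $V$ the convex function

$$\Phi(\gamma)=\operatorname{av}_u\frac1n\sum_{i=1}^n\rho_u(Y_i-w_{iu}^\top\gamma)+\lambda_1\gamma^\top G\gamma+\lambda_2\sum_{j=1}^J\|\gamma_{[j]}\|_2, \tag{2}$$

where $\lambda_1,\lambda_2\ge0$. The slope estimate is $\hat\beta=s_{\hat\gamma}$. The preliminary estimator takes $\lambda_1=\lambda$ and $\lambda_2=0$.

### 2.2 Parameter Tuning and the Printed Bound

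For the main theorem, HC take $Z=1$. They fix a target $\bar\gamma\in V$ such that $a_{\bar\gamma}$ and $\bar\beta=s_{\bar\gamma}$ are uniformly within $a_\Delta$ of $\alpha$ and $\beta$, and they write $C_{\bar\beta}=R(\bar\beta)$. For $h,A_1,A_2,A_3>0$, their tuning inequality is

$$n_u\{(c_0-1)\lambda_2-\lambda_1/h\}>\Lambda_n:=\frac{2\sqrt2+A_1+A_2\sqrt{\log J}}{\sqrt n}+1.5\,C_fa_\Delta. \tag{3}$$

With $\rho_{\max}(G)$ the largest eigenvalue of $G$, set

$$r_*=\frac{4C_fa_\Delta}{c_f\phi_{\min}}\vee hC_{\bar\beta},$$

$$\epsilon^*=\sqrt{3J}\,\{2\rho_{\max}(G)C_{\bar\gamma}\lambda_1+\lambda_2\}+\sqrt{\frac{6p_\Delta J}{n}}\Big(c_4^{1/2}+c_4A_3\sqrt{\log J}\Big),$$

$$r_{\rm HC}=\frac4{c_f\phi_{\min}^2}\left[\epsilon^*\vee\frac{24(c_0+1)\sqrt{2p_\Delta J}}{\sqrt n}\vee\frac{2\sqrt2\,\phi_{\max}}{\sqrt n}\right]\vee r_*.$$

Here $\phi_{\min}$ and $\phi_{\max}$ are restricted eigenvalues over a cone $\mathbb C$. The cone and the other constants are specified in Section 3. HC's Theorem 2 asserts that $\|\hat\gamma-\bar\gamma\|_2\le r_{\rm HC}$ with probability at least

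$$1-2e^{-A_1^2}-16Je^{-A_2^2/128}-64J^{1-A_3^2}-\kappa. \tag{4}$$

The term $\kappa$ is the probability that, for some $u\in U$, some diagonal block of $n^{-1}\sum_iw_{iu}w_{iu}^\top$ is more than $1/2$ from the identity in operator norm.

## 3 Theoretical Properties

Let $\Gamma_X$ be the covariance operator of $X$, and put $\|s\|_{\Gamma_X,2}^2=\int_{\mathscr U}\langle\Gamma_Xs(\cdot,u),s(\cdot,u)\rangle\,du$. The assumptions are numbered as in HC.

- **(A1)** The observations $(Y_i,Z_i,X_i)$ are i.i.d. from model (1).
- **(A2)** $\|X\|_{L^2}\le C_0$ almost surely.
- **(A3)** Each entry of $\alpha$ has a $\vartheta$-Hölder derivative of order $p'$. Put $\nu=p'+\vartheta>0$.
- **(A4)** $\Gamma_X$ is injective.
- **(A5)** $\beta\in W_q^{d+1}(\Omega)$ for some $q\ge2$.
- **(A6)** There are constants $c_f,\bar f,\varrho>0$ such that, for every $u\in\mathscr U$, the conditional density of $\varepsilon_u=Y-Q_Y(u\mid Z,X)$ given $(Z,X)$ lies between $c_f$ and $\bar f$ on $[-\varrho,\varrho]$.

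Assumption (A6) is the conditional, uniform form of HC's density assumption; compare condition (C2) of Kato (2011). Two further conditions are used only for the preliminary estimator.

- **(B1)** We have $r\ge1$ and $d\ge3r+2$, and every triangle contains a disc of radius $c|\Delta|$ for a fixed $c>0$. The B-splines have equally spaced knots and a fixed degree of at least $p'\vee1$.
- **(B2)** $Z$ is bounded, and for some $c>0$ and all $a\in\mathbb R^{p+1}$, $g\in L^2[0,T]$,
$$E\{Z^\top a+\langle g,X-EX\rangle\}^2\ge c\{\|a\|_2^2+\langle\Gamma_Xg,g\rangle\}.$$

Condition (B2) is automatic when $Z=1$. It excludes unidentifiable designs such as $Z_1=\int X$.

**Theorem 1.** *Assume (A1)–(A6), (B1) and (B2). Let $n_b\asymp|\Delta|^{-(d+1)/\nu}$ and $0<\lambda\le1$, and let $n_u$ be large enough for the given spline spaces. There is a constant $C$, independent of $n,n_u,\Delta$ and $\lambda$, such that the preliminary estimator satisfies*

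$$\|\hat\beta-\beta\|_{\Gamma_X,2}\le C\big(\lambda^{1/2}+|\Delta|^{2d+2}\lambda^{-1/2}\big)$$

*with probability at least $1-C\{(n\lambda|\Delta|)^{-1}+n_b/n\}$.*

For comparison, HC print

$$\|\hat\beta-\beta\|_{\Gamma_X,2}=O_p\{|\Delta|^{d+1}+(n\lambda|\Delta|^2)^{-1}+\lambda\}. \tag{5}$$

Suppose that $n\lambda|\Delta|\to\infty$, $n_b/n\to0$ and $\lambda\gtrsim|\Delta|^{2d+2}$. Theorem 1 then gives (5) for the *squared* norm, which is the quantity bounded by Cardot et al. (2005). It gives (5) itself if also $\lambda\lesssim|\Delta|^{2d+2}\vee(n|\Delta|^2)^{-2/3}$. For $\lambda\ll|\Delta|^{2d+2}$ we claim only the bound in Theorem 1.

We now turn to the main theorem, with $Z=1$ and $\bar\gamma$ as in Section 2.2. Define

$$K=(1+C_0^2|\Delta|)^{1/2},\qquad C_f=(1+C_0\sqrt T)\,\bar f,\qquad \|v\|_\Sigma^2=\operatorname{av}_uE(w_u^\top v)^2.$$

Let $\bar S=\{1\le j\le J:\bar\gamma_{[j]}\ne0\}$. For $L>0$, with $j$ running over the triangles, put

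$$\mathbb C_L=\Big\{v\in V:\ \sum_{j\notin\bar S}\|v_{[j]}\|_2\le\sum_{j\in\bar S}\|v_{[j]}\|_2+L\|v\|_2\Big\}.$$

This cone is all of $V$ once $L\ge\sqrt J$. Kato's cone, with unit weights and $c_0>1$, is

$$\mathbb K(c_0)=\Big\{v\in V:\ \sum_{j\notin\bar S}\|v_{[j]}\|_2\le c_0\Big(\|v_0\|_2+\sum_{j\in\bar S}\|v_{[j]}\|_2\Big)\Big\}.$$

The restricted eigenvalue condition on a cone $\mathbb C$ is the following.

- **(A7)** For some $\phi_{\min}>0$, we have $\|v\|_\Sigma\ge\phi_{\min}\|v\|_2$ for all $v\in\mathbb C$.

HC require this inequality at every level $u$ separately, which is stronger. Our averaged version holds on all of $V$ under (A4) when $n_u$ is large.

**Theorem 2.** *Assume (A1), (A2), (A6), and (A7) on $\mathbb C_L$. For $x,h>0$, put*

$$\tau_n=\frac{K(2+\sqrt{2x})}{\sqrt n},\qquad r_n=\frac{4\big(\tau_n+2\lambda_1\|G\bar\gamma\|_2+\lambda_2|\bar S|^{1/2}\big)}{c_f\phi_{\min}^2}\vee r_*.$$

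*Suppose that*

$$L\lambda_2-\lambda_1/h\ge\tau_n+KC_fa_\Delta \tag{6}$$

*and*

$$(1+C_0\sqrt T)a_\Delta+Kr_n\le\varrho. \tag{7}$$

*Then, with probability at least $1-e^{-x}$, every minimizer of (2) satisfies $\|\hat\gamma-\bar\gamma\|_2\le r_n$.*

Condition (7) says that $c_f$ bounds the density over the range in which it is used. Kato's theorem has a proviso for the same purpose.

The printed bound follows for any values of its remaining constants that satisfy

$$C_{\bar\gamma}\ge\max_{j\ge1}\|\bar\gamma_{[j]}\|_2,\qquad p_\Delta J\min(c_4,c_4^2)\ge K^2. \tag{8}$$

For instance, one may take $C_{\bar\gamma}=\|\bar\gamma\|_2$. Any fixed positive $p_\Delta$ and $c_4$ qualify once the triangulation is fine enough.

**Corollary 1 (the bound of Hu and Cao).** *Assume (A1), (A2), (A6) and (8), and let $c_0>1$. Suppose that (7) holds with $r_{\rm HC}$ in place of $r_n$, and that one of the following holds:*

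*(a) the printed inequality (3), and (A7) on $\mathbb C_L$ with $L=Kn_u(c_0-1)$;*

*(b) the inequality $\frac{c_0-1}{c_0+1}\lambda_2-\lambda_1/h\ge K\Lambda_n$, and (A7) on $\mathbb K(c_0)$.*

*Then $\|\hat\gamma-\bar\gamma\|_2\le r_{\rm HC}$ with probability at least $1-e^{-A_2^2/128}-J^{-A_3^2}$. This exceeds (4), even when $\kappa$ is replaced by zero.*

## 4 Analysis of the Printed Statements

Nothing in this section is needed for the proofs of the results above. It explains why they are stated as they are.

**Proposition 1.** *In (4), $\kappa=1$. Hence HC's Theorem 2 holds as printed, whatever its undefined symbols mean.*

*Proof.* Fix a triangle and a level $u$. Let $c\ne0$ be the Bernstein coefficient vector of the polynomial $(t,u')\mapsto u'-u$ on that triangle. This polynomial vanishes at level $u$, so $c$ is orthogonal to the corresponding block of every $w_{iu}$. That Gram block is therefore singular, and its distance from the identity is at least one. ∎

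The level-by-level version of (A7) has a similar defect. If $n_b\ge2$, take $v=(v_0,0)$ with $0\ne v_0\perp b(u)$. This vector lies in both cones above, and $w_u^\top v=0$.

In the examples, $T=1$, $Z=1$, $\mathscr U=[1/4,3/4]$, and the B-splines are piecewise linear. The process $X^\circ$ is centered, has $\|X^\circ\|_{L^2}\le1$, and satisfies (A4). The noise $\varepsilon$ is uniform on $(0,1)$ and independent of $X^\circ$. By the population criterion we mean $E\Phi$ minus the expected loss of the true quantiles. For fixed spline spaces the loss is Lipschitz in $\gamma$, so the law of large numbers holds uniformly on balls.

**Example 1 (condition (7) cannot be dropped).** Let $X=X^\circ$ and $Y=M\int X+\varepsilon$. Take $\bar\gamma$ to be the true parameter, so that $\bar\beta\equiv M$ and $a_\Delta=C_{\bar\beta}=0$. Let $\lambda_1=0$ and $\lambda_2>K$. For large $n_u$ and $n$, the other hypotheses of Corollary 1 hold.

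By Lemma 2 below the loss is $K$-Lipschitz, so every minimizer has $\hat\beta=0$. The error is then at least $M$, whereas $r_{\rm HC}$ does not depend on $M>0$.

**Example 2 (inequality (3) cannot be paired with Kato's cone).** Fix the spline spaces, with $d\ge2$, and fix $c_0,A_1,A_2,A_3$. For small $\eta,\delta>0$, let

$$Y=\varepsilon+\eta\varepsilon^2,\quad X=\delta+\delta^2X^\circ,\quad \lambda_1=0,\quad\lambda_2=\delta^2,\quad n_u\ge\delta^{-3}.$$

Take $a_{\bar\gamma}(u)=u$, $\bar\beta=0$ and $a_\Delta=\eta$. Then (A6) holds with $c_f=1/3$, $\bar f=1$ and $\varrho=1/4$, and (3) holds for small $\delta$.

On $\mathbb K(c_0)$ we have $\|v\|_2\le(1+c_0)\|v_0\|_2$, and the functional part of $w_u$ is $O(\delta)$. So (A7) holds there with $\phi_{\min}$ independent of $\eta$ and of small $\delta$. For small $\delta$ and large $n$ we get $r_{\rm HC}=r_*$, a constant multiple of $\eta$. Fix $\eta$ so small that (7) holds.

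On the ball of radius $r_*$ about $\bar\gamma$, the population criterion stays above a positive constant as $\delta\to0$. Indeed, the slope contributes only $O(\delta)$ to the fit, and $\alpha(u)=u+\eta u^2$ is not piecewise linear. At intercept $u$ and slope $\eta u^2/\delta$, however, the criterion is $O(\delta)$. For small fixed $\delta$, therefore, $P(\|\hat\gamma-\bar\gamma\|_2\le r_{\rm HC})\to0$ as $n\to\infty$.

**Example 3 (rate (5) is false).** This is the converse argument for Tikhonov regularization (Engl et al., 1996). Let $X=X^\circ$ and $Y=\int t^2X(t)\,dt+\varepsilon$, so that $\beta=t^2$. Take spline spaces as in Theorem 1 with $|\Delta_k|\to0$, take $n_u$ large for each $k$, and put $\lambda_k=|\Delta_k|^{d+1}$.

For fixed $k$, the population criterion is convex and coercive, so $\hat\gamma$ approaches its set of minimizers as $n\to\infty$. Choose $n_k\ge(\lambda_k|\Delta_k|)^{-2}$ so large that, with probability at least $3/4$, $\hat\beta$ is within $\lambda_k$ of a population minimizer in $\|\cdot\|_{\Gamma_X,2}$. If (5) held, there would be population minimizers whose slopes satisfy $\|\beta_k-\beta\|_{\Gamma_X,2}\le C\lambda_k$.

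The truth lies in every spline space, so $R(\beta_k)\le R(\beta)$. By (12) below, $(\beta_k)$ is bounded in $W_2^2$, and by (A4) it converges weakly to $\beta$.

Write $R(\cdot,\cdot)$ for the bilinear form of $R$ and $F$ for the distribution function of $\varepsilon$. Let $\alpha_k$ be the intercept that accompanies $\beta_k$. For every spline $g$, stationarity and $EX=0$ give

$$2\lambda_kR(\beta_k,g)=-\operatorname{av}_uE\Big[\Big\{F\Big(\alpha_k(u)+\int(\beta_k-\beta)X\,dt\Big)-F(\alpha_k(u))\Big\}\int gX\,dt\Big].$$

Since $F$ is 1-Lipschitz and $n_u$ is large, the right side is at most $C\|\beta_k-\beta\|_{\Gamma_X,2}\|g\|_{\Gamma_X,2}$ in absolute value. Thus $|R(\beta_k,g)|\le C\|g\|_{L^2}$.

Apply this to splines $g_k\to t^m$ in $W_2^2$, which exist by (11). For every $m\ge2$ we obtain $m=R(\beta,t^m)\le C\|t^m\|_{L^2}$, which is impossible.

## 5 Conclusions and Discussion

The bound of Hu and Cao follows from a single event, one Taylor inequality and convexity. Theorem 2 also sharpens it. The stochastic term $\tau_n$ has no factor $\sqrt{J\log J}$, and the group penalty is charged only for the active triangles.

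The simplification relies on the unnormalized spline bases in (2). It does not reprove Kato's theorem for general standardized designs, whose length grows with the dimension.

The dimension still enters through $\phi_{\min}$. Both cones contain all intercept directions and $\|b(u)\|_2\le1$, so taking a trace gives $\phi_{\min}^2\le1/n_b$. For this reason we do not restate HC's asymptotic corollary, which assumes that $\phi_{\min}$ is bounded away from zero.

## SUPPLEMENTARY MATERIAL

### S1 Two Lemmas

For a fixed $\bar\gamma\in V$, define

$$\ell_{iu}(v)=\rho_u\{Y_i-w_{iu}^\top(\bar\gamma+v)\}-\rho_u(Y_i-w_{iu}^\top\bar\gamma),\qquad D_u(v)=\frac1n\sum_{i=1}^n\{E\ell_{iu}(v)-\ell_{iu}(v)\}.$$

Then $\ell_{iu}(0)=0$ and $|\ell_{iu}(v)-\ell_{iu}(v')|\le|w_{iu}^\top(v-v')|$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data.

**Lemma 1.** *Suppose that $w_u$ is bounded. For any continuous $g$ on a compact subset of $V$, with suprema over that subset,*

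$$E\sup_v\{D_u(v)-g(v)\}\le E\sup_v\Big\{\frac2n\sum_{i=1}^n\sigma_iw_{iu}^\top v-g(v)\Big\}.$$

*Proof.* Consider one observation and drop its indices. For any fixed continuous $\psi$,

$$\begin{aligned}
E\sup(\psi+E\ell-\ell)&\le\tfrac12E\sup(\psi+2\ell)+\tfrac12E\sup(\psi-2\ell)\\
&\le\tfrac12E\sup_{v,v'}\{\psi(v)+\psi(v')+2|w^\top(v-v')|\}\\
&=E\sup_v\{\psi(v)+2\sigma w^\top v\}.
\end{aligned}$$

The first line uses $\psi+E\ell-\ell=\frac12E(\psi+2\ell)+\frac12(\psi-2\ell)$. The second uses the Lipschitz bound. In the third, symmetry between $v$ and $v'$ removes the absolute value. Apply this inequality to each summand of $n(D_u-g)$ in turn, conditioning on all other observations and signs. ∎

**Lemma 2.** *Let $Z=1$ and assume (A1) and (A2). Then $\|w_u\|_2\le K$. For any radius $\delta>0$, with probability at least $1-e^{-x}$,*

$$W:=\sup_{v\in V,\ \|v\|_2\le\delta}\operatorname{av}_uD_u(v)<\tau_n\delta.$$

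*Proof.* We have $\|b(u)\|_2\le1$ and $\int B_k(t,u)\,dt\le|\Delta|$. By Cauchy–Schwarz and $\sum_kB_k=1$,

$$\sum_k\Big(\int B_kX\,dt\Big)^2\le|\Delta|\sum_k\int B_kX^2\,dt\le|\Delta|C_0^2.$$

Hence $\|w_u\|_2\le K$. Lemma 1 with $g=0$, followed by a second-moment bound, gives

$$EW\le2\delta\operatorname{av}_uE\Big\|\frac1n\sum_i\sigma_iw_{iu}\Big\|_2\le\frac{2K\delta}{\sqrt n}.$$

Changing one observation changes $W$ by at most $c=2K\delta/n$. For a function of $n$ independent variables with this property, McDiarmid's (1989) inequality states that $P(W\ge EW+c\sqrt{nx/2})\le e^{-x}$. This gives the claim. ∎

We use two further elementary facts. First, put

$$e_u=w_u^\top\bar\gamma-Q_Y(u\mid Z,X),\qquad m_u(z)=E\{\rho_u(\varepsilon_u-z)-\rho_u(\varepsilon_u)\mid Z,X\}.$$

Then

$$E\ell_{iu}(v)=E\{m_u(e_u+w_u^\top v)-m_u(e_u)\}. \tag{9}$$

The function $m_u$ is convex and 1-Lipschitz. On $[-\varrho,\varrho]$ its derivative is $P(\varepsilon_u\le z\mid Z,X)-u$. So $m_u(0)=m_u'(0)=0$, and (A6) gives $c_f\le m_u''\le\bar f$ almost everywhere on that interval.

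Second, suppose that $\Phi(\bar\gamma+v)>\Phi(\bar\gamma)$ for all $v$ on the boundary of a ball or ellipsoid in $V$ centered at zero. By convexity, a minimizer then exists, and $\hat\gamma-\bar\gamma$ lies inside that set for every minimizer $\hat\gamma$.

### S2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Work on the event of Lemma 2 with $\delta=r_n$, and let $v\in V$ have $\|v\|_2=r_n$. It suffices to show that $\Phi(\bar\gamma+v)>\Phi(\bar\gamma)$.

We have $|e_u|\le(1+C_0\sqrt T)a_\Delta$ and $|w_u^\top v|\le Kr_n$. By (7), both arguments of $m_u$ in (9) lie in $[-\varrho,\varrho]$, and $|m_u'(e_u)|\le C_fa_\Delta$. Taylor's formula and Cauchy–Schwarz give

$$\operatorname{av}_uE\ell_{iu}(v)\ge\frac{c_f}2\|v\|_\Sigma^2-C_fa_\Delta\|v\|_\Sigma.$$

The roughness is nonnegative and convex, so it decreases by at most $\min(C_{\bar\beta},2\|G\bar\gamma\|_2r_n)$. Applying the triangle inequality to the group penalty, we obtain

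$$\begin{aligned}
\Phi(\bar\gamma+v)-\Phi(\bar\gamma)>{}&\frac{c_f}2\|v\|_\Sigma^2-C_fa_\Delta\|v\|_\Sigma-\tau_nr_n-\lambda_1\min(C_{\bar\beta},2\|G\bar\gamma\|_2r_n)\\
&+\lambda_2\Big(\sum_{j\notin\bar S}\|v_{[j]}\|_2-\sum_{j\in\bar S}\|v_{[j]}\|_2\Big).
\end{aligned} \tag{10}$$

If $v\in\mathbb C_L$, then $\|v\|_\Sigma\ge\phi_{\min}r_n\ge4C_fa_\Delta/c_f$. The right side of (10) is then at least

$$r_n\Big(\frac{c_f\phi_{\min}^2}4r_n-\tau_n-2\lambda_1\|G\bar\gamma\|_2-\lambda_2|\bar S|^{1/2}\Big),$$

which is nonnegative by the definition of $r_n$.

If $v\notin\mathbb C_L$, the last bracket in (10) exceeds $Lr_n$. Also $\|v\|_\Sigma\le Kr_n$ and $C_{\bar\beta}\le r_n/h$. The right side is then at least

$$r_n\big(L\lambda_2-\lambda_1/h-\tau_n-KC_fa_\Delta\big),$$

which is nonnegative by (6). ∎

*Proof of Corollary 1.* In case (b), put $L=(c_0-1)/(c_0+1)$. Bounding $\|v\|_2$ by the sum of its block norms shows that $\mathbb C_L\subset\mathbb K(c_0)$. In case (a), note that $Kn_u\ge1$. In both cases, therefore, (A7) holds on $\mathbb C_L$ and $L\lambda_2-\lambda_1/h\ge K\Lambda_n$.

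Take $x=\min(A_2^2/128,\ A_3^2\log J)$. Then $\sqrt{2x}\le A_2/8\le A_2\sqrt{\log J}$, which gives (6). By (8),

$$\tau_n\le\sqrt{\frac{6p_\Delta J}{n}}\Big(c_4^{1/2}+c_4A_3\sqrt{\log J}\Big),\qquad\|G\bar\gamma\|_2\le\rho_{\max}(G)C_{\bar\gamma}\sqrt J.$$

The second bound uses that $G$ vanishes on the intercept block. Since $|\bar S|\le J$, we have $r_n\le r_{\rm HC}$, so (7) holds and Theorem 2 applies. Finally, $e^{-x}\le e^{-A_2^2/128}+J^{-A_3^2}$. ∎

### S3 Proof of Theorem 1

Write $\omega=|\Delta|^{d+1}$. The constants $c,C$ may change from line to line. They do not depend on $n,n_u,\Delta,\lambda$, or on the number $M$ introduced below.

**Step 1: approximation.** Under (B1), each $f\in W_2^{d+1}(\Omega)$ has an approximant $\bar s\in S_d^r(\Delta)$ with

$$|f-\bar s|_{W_2^j}\le C|\Delta|^{d+1-j}|f|_{W_2^{d+1}},\qquad j=0,1,2 \tag{11}$$

(Lai and Schumaker, 1998). A function satisfying (A3) has a B-spline approximant with uniform error at most $Cn_b^{-\nu}$ (de Boor, 2001, Chapter XII). Since grid averages of continuous functions converge to their means, for large $n_u$ there is a $\bar\gamma\in V$ with

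$$\|\bar\beta-\beta\|_{\Gamma_X,2}\le C\omega,\qquad R(\bar\beta)\le C,\qquad\operatorname{av}_uEe_u^2\le C\omega^2.$$

By the Sobolev and Bramble–Hilbert inequalities, every $s\in W_2^2(\Omega)$ is uniformly within $CR(s)^{1/2}$ of an affine function (Brenner and Scott, 2008, Chapter 4). By (A4), $\|\cdot\|_{\Gamma_X,2}$ is a norm on the three-dimensional space of affine functions. Hence

$$\|s\|_\infty^2\le C\{\|s\|_{\Gamma_X,2}^2+R(s)\}. \tag{12}$$

**Step 2: an ellipsoid.** Let $\tilde a_v(u)$ be $a_v(u)$ with $\int s_v(t,u)EX(t)\,dt$ added to its first entry. Then

$$w_u^\top v=Z^\top\tilde a_v(u)+\langle s_v(\cdot,u),X-EX\rangle.$$

Put $y_u=\|\tilde a_v(u)\|_2$ and $g_u=\langle\Gamma_Xs_v(\cdot,u),s_v(\cdot,u)\rangle^{1/2}$. Both $y_u^2$ and $g_u^2$ are nonnegative quadratic forms on the finite-dimensional space $V$, continuous in $u$. For large $n_u$, their grid averages are therefore within a factor of two of their means over $\mathscr U$, uniformly in $v$.

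With $\mu=(1+n_b\lambda)^{-1}$ and $M\ge1$, define

$$N_u(v)=g_u^2+\mu y_u^2,\qquad\mathcal E=\{v\in V:\operatorname{av}_uN_u(v)+\lambda R(s_v)\le M^2\lambda\}.$$

By (A4), $\mathcal E$ is a compact ellipsoid. For $v\in\mathcal E$, (12) gives $\|s_v\|_\infty\le CM$. Thus $g_u\le CM$ and $\|a_v(u)-\tilde a_v(u)\|_2\le CM$. On each knot interval $I$, the entries of $a_v$ are polynomials of fixed degree, so

$$\sup_I\|a_v\|_2^2\le Cn_b\int_I\|a_v\|_2^2\,du\le CM^2(n_b\lambda/\mu+1)\le CM^2/\mu^2.$$

It follows that $\mu y_u\le CM$.

**Step 3: curvature.** The properties of $m_u$ listed after (9) imply that $cz^2/(1+|z|)\le m_u(z)\le Cz^2$ for all real $z$. By convexity,

$$m_u(e+z)-m_u(e)\ge2m_u(z/2)-m_u(-e)-m_u(e)\ge\frac{cz^2}{1+|z|}-Ce^2.$$

For $v\in\mathcal E$ and $z=w_u^\top v$, we have $|z|\le C(M+y_u)$. Condition (B2) gives

$$E\frac{z^2}{1+|z|}\ge c\,\frac{g_u^2+y_u^2}{M+y_u}\ge\frac{c'}MN_u(v).$$

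The last step follows by expanding $(M+y_u)N_u(v)$ and using $g_u\le CM$ and $\mu y_u\le CM$.

We also have $R(\bar\beta+s_v)-R(\bar\beta)\ge R(s_v)/2-2R(\bar\beta)$. Hence there are constants $0<c_1\le1/2$ and $C_1$ such that, on $\mathcal E$,

$$\Phi(\bar\gamma+v)-\Phi(\bar\gamma)\ge\frac{2c_1}M\operatorname{av}_uN_u(v)+\frac\lambda2R(s_v)-C_1(\omega^2+\lambda)-\operatorname{av}_uD_u(v).$$

Choose $M=1\vee\{2C_1(\omega^2+\lambda)/(c_1\lambda)\}$. On the boundary of $\mathcal E$, the right side is at least $c_1M\lambda/2-W'$, where

$$W'=\operatorname{av}_u\sup_{v\in\mathcal E}\Big\{D_u(v)-\frac{c_1}MN_u(v)\Big\}\ge0.$$

**Step 4: fluctuation.** The triangles that meet a given level $u$ lie in a strip of area $2T|\Delta|$, so there are at most $C/|\Delta|$ of them. The random variables $\langle s_v(\cdot,u),X-EX\rangle$ therefore span a space of dimension $k\le C/|\Delta|$. Let the entries of a random vector $\xi$ form an orthonormal basis of that space in $L^2(P)$. For a suitable $\theta\in\mathbb R^k$,

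$$w_u^\top v=Z^\top\tilde a_v(u)+\xi^\top\theta,\qquad N_u(v)=\mu\|\tilde a_v(u)\|_2^2+\|\theta\|_2^2.$$

Apply Lemma 1, and maximize freely over $\tilde a_v(u)$ and $\theta$ by completing squares. This gives

$$EW'\le\frac M{c_1n}\Big(\frac{E\|Z\|_2^2}\mu+\frac C{|\Delta|}\Big).$$

By Markov's inequality, $W'<c_1M\lambda/2$ outside an event of probability at most $C\{(n\lambda|\Delta|)^{-1}+n_b/n\}$. Outside that event $\hat\gamma-\bar\gamma\in\mathcal E$, and so

$$\|\hat\beta-\beta\|_{\Gamma_X,2}\le C(M\sqrt\lambda+\omega)\le C(\lambda^{1/2}+\omega^2\lambda^{-1/2}).\qquad∎$$
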